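# The price of delay in leader-follower synchronization of boundary-controlled wave PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leader-follower network of wave PDEs of Aguilar, Orlov and Pisano is considered, with damping coefficient $c_0>0$, $c_0\ne1$. All followers apply the same linear time-invariant filter to their relative boundary measurements. The control acts after a common unknown delay of at most $\tau\le1$, and the common length of the strings is known up to a fixed positive tolerance. The least input-to-state stability (ISS) gain achievable on a chain of $n$ followers is determined up to constant factors, uniformly in $n$ and $\tau$. Apart from an additive term of order at most $1+\log(1/\tau)$, its order is
$$n\tau^{\beta},\qquad \beta=\tfrac12+\tfrac2\pi\arctan\min\{c_0,1/c_0\}.$$
The lower bound covers filters of any order designed for the given chain, and an explicit fractional filter attains it. The best PD protocol has gain of order $1+n^2\tau$. For $n\ge2$, the original ISS tuning rule admits no ISS estimate that is uniform over small delays.

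## I. Introduction

In *leader-follower synchronization*, a group of agents must reproduce the motion of a leader using only disagreements with their neighbors. The ISS gain measures how much of this accuracy is lost to disturbances.

In [1], the problem was solved for boundary-controlled wave PDEs by a PD protocol, and an exponential ISS estimate was proved for sufficiently large controller gains. In [2] and [3], disturbed PDE networks were studied in related settings. The protocol of [1] acts instantaneously. The present paper asks how small the ISS gain can be made, by that protocol or by any linear filter in its place, when it acts with a short delay.

In [4], small delays were shown to destabilize a boundary-damped string, and in [5] this effect was explained for general feedback loops. In [6], filters that restore robustness to hyperbolic PDEs were analyzed quantitatively. In [7] and [8], the delay margin and disturbance gain of integrator networks were related to extreme Laplacian eigenvalues. In [9], the best worst-case rate of discrete-time consensus with node memory was obtained from a gain margin problem. In [10], integral constraints were used to prove string instability for broad classes of linear controllers. To the author's knowledge, the optimal dependence of the ISS gain on delay and network size has not been determined for wave agents.

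Let $\kappa$ be the ratio of the extreme eigenvalues of the interaction matrix. In the setting of the abstract, three results are obtained.

i. On every graph considered in [1], the best PD protocol has ISS gain of order $1+\kappa\tau$.

ii. On a chain, no filter has gain of smaller order than
$$X(\kappa,\tau)=\min\{x\ge1:\ x\ge\sqrt\kappa\,\tau^{\beta-1/x}\}.\tag{1}$$

iii. On every graph considered in [1], a filter that uses positions only has gain $O(X(\kappa,\tau))$.

The main results are ii and iii. The exponent $\beta\in(1/2,1)$ is set by the reflection at the uncontrolled end, and it does not depend on the size of the length tolerance.

The fragility behind i is an instance of [4], [5]. The gain-phase formula and the use of fractional slopes are due to Bode [11], and the conformal treatment of an interval of loop gains is due to Tannenbaum [12]. The new steps average the phase over the unknown length and extract the needed information from the finite spectrum of one known graph.

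Section II collects preliminaries. Section III states the problem and treats the PD protocol. Section IV proves the main results, Section V applies them to the example of [1], and Section VI concludes.

## II. Mathematical Preliminaries and Notations

### A. Useful definitions and properties

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $c_0$ and on the tolerance $\epsilon$ introduced below. The notation $A\asymp B$ means $cB\le A\le CB$. The closed right half-plane is $\mathbb H$, and a hat denotes the Laplace transform. Set
$$r=\frac{1-c_0}{1+c_0},\qquad c_*=\min\{c_0,1/c_0\},\qquad \phi=2\arctan|r|=\pi(1-\beta)<\frac\pi2 .$$
Every point of the disc
$$\mathcal D=\Big\{\frac{1-\zeta}{1+\zeta}:|\zeta|\le|r|\Big\}$$
has modulus in $[c_*,1/c_*]$ and argument in $[-\phi,\phi]$. Taking $\zeta$ imaginary shows that $\mathcal D$ contains the arc $\{e^{i\vartheta}:|\vartheta|\le\phi\}$.

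The first lemma is a form of Bode's formula [11].

**Lemma 1.** *Let $F$ be bounded and continuous on $\mathbb H$, holomorphic inside, and real on the real axis. For $\Omega>0$, put*
$$P(\omega)=\frac2\pi\,\frac{\omega\sqrt{1+\Omega^2}}{(1+\omega^2)\sqrt{|\Omega^2-\omega^2|}} .$$
*Then*
$$F(1)=-\int_0^\Omega P\,\operatorname{Im}F(i\omega)\,d\omega+\int_\Omega^\infty P\,\operatorname{Re}F(i\omega)\,d\omega,\tag{2}$$
$$\int_0^\Omega P\,d\omega=\frac2\pi\operatorname{arsinh}\Omega,\qquad \int_0^\Omega \frac P\omega\,d\omega=\int_\Omega^\infty P\,d\omega=1.\tag{3}$$

*Proof.* Apply the residue theorem in $\mathbb H$ to $2sF(s)/\big((s^2-1)\sqrt{s^2+\Omega^2}\big)$. This function is $O(|s|^{-2})$ and has integrable singularities at $\pm i\Omega$. Conjugate symmetry gives (2). The integrals (3) are elementary. ∎

The second is a standard amalgam inequality [13].

**Lemma 2.** *Let $u$ be obtained from $d\in L_2(\mathbb R)$ by a bounded Fourier multiplier $G$, with $\int_I|G|^2\le\Gamma$ for every unit interval $I$. Then $\|u\|^2_{L_2(t-3,t)}\le C\Gamma\|d\|_{L_2}^2$ for all $t$.*

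*Proof.* By translation, it suffices to consider $(-\pi,\pi)$. If $U$ is the Fourier transform of $u$, then
$$2\pi u(t)=\sum_{k\ge0}\frac{(it)^k}{k!}\sum_{m\in\mathbb Z}e^{imt}\int_m^{m+1}(\omega-m)^kU(\omega)\,d\omega .$$
Parseval's identity, applied for each $k$, gives $\|u\|^2_{L_2(-\pi,\pi)}\le C\sum_m(\int_m^{m+1}|U|)^2$. Now apply the Cauchy–Schwarz inequality to each integral. ∎

### B. Algebraic graph theory definitions and properties

Let $\mathcal L$ be the Laplacian of the graph of $n$ followers. Put $a_{i0}=1$ if follower $i$ receives the leader's data, and $a_{i0}=0$ otherwise. The interaction matrix is $M=\mathcal L+\operatorname{diag}(a_{i0})$. Its extreme eigenvalues are $\lambda_m\le\lambda_M$, and $\kappa=\lambda_M/\lambda_m$.

The *chain* is the path in which only the first follower receives the leader's data. Its matrix is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Its eigenvalues and orthonormal eigenvectors are
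$$\lambda_j=4\sin^2\frac{(2j-1)\pi}{4n+2},\qquad \mathbf v_j(k)=\frac2{\sqrt{2n+1}}\sin\frac{(2j-1)k\pi}{2n+1}.$$
Consequently,
$$\lambda_j\asymp\frac{j^2}{n^2},\qquad \frac{\lambda_{j+1}}{\lambda_j}\le1+\frac8j,\qquad \lambda_2\ge4\lambda_1,\qquad\lambda_n\ge1,\qquad\kappa\asymp n^2.\tag{4}$$

For the chain, $M1_n=e_1$ and $e_n^T(M+wI)^{-1}e_1=1/\det(M+wI)$. In particular $\det M=1$. With $T_j=\lambda_j/(w+\lambda_j)$, it follows that
$$\prod_jT_j=\sum_j\gamma_jT_j,\qquad \gamma_j=\mathbf v_j(n)\,\mathbf v_j^T1_n,\qquad\sum_j\gamma_j=1,\qquad|\gamma_j|\le\sqrt2 .$$
For $j\ge2$,
$$T_1T_j=T_1+\frac{\lambda_1}{\lambda_j-\lambda_1}(T_1-T_j),$$
and the fraction is at most $C/j^2$. Therefore
$$\Psi:=T_1\prod_{j=1}^nT_j\quad\text{satisfies}\quad|\Psi|\le C\big(1+\max_j|T_j|\big)^2.\tag{5}$$

## III. Delayed Coordinated Tracking for Networked Wave Processes

The agents are those of [1], on a spatial interval of length $\ell$. The vector $\tilde u$ of the followers' deviations from the leader obeys
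$$\tilde u_{tt}=\tilde u_{\varsigma\varsigma}+f,\qquad \tilde u_\varsigma(0,t)=c_0\tilde u_t(0,t)+\psi_0(t),\qquad \tilde u_\varsigma(\ell,t)=q(t)+\psi_1(t).\tag{6}$$
With $y(t)=\tilde u(\ell,t)$, extended by zero to $t<0$, the protocol is
$$\hat q(s)=-e^{-hs}K(s)M\hat y(s).\tag{7}$$
The setting of [1] corresponds to $\ell=1$, $h=0$ and the PD filter $K(s)=k_1+k_2s$.

**Assumption 1.** *The follower graph is undirected and connected, and some $a_{i0}$ equals $1$, so that $M$ is positive definite. Moreover, $c_0>0$ and $c_0\ne1$.*

**Assumption 2.** *The delay $h\in[0,\tau]$ and the length $\ell\in[1-\epsilon,1+\epsilon]$ are constant, common to all agents, and unknown. Here $0<\tau\le1$ and $0<\epsilon\le1/2$.*

### A. Problem Statement

A filter $K$ is *admissible* if it is meromorphic near $\mathbb H$, real on the real axis, and holomorphic and polynomially bounded in some right half-plane. This includes all real rational filters, even unstable or improper ones. The filter may depend on $M,c_0,\tau$ and $\epsilon$.

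Errors and disturbances are measured, as in [1], by
$$V_0(t)=\|\tilde u_\varsigma\|^2_{L_2^n}+\|\tilde u_t\|^2_{L_2^n}+\|y(t)\|_2^2,\qquad d(t)^2=\operatorname*{ess\,sup}_{[0,t]}\big(\|\psi_0\|_2^2+\|\psi_1\|_2^2+\|f\|^2_{L_2^n}\big).$$
The *ISS gain* $g(K)$ is the least $g$ with the following property. For all $h,\ell$ in Assumption 2 and all bounded disturbances, the system (6)–(7), started at rest, has a weak solution with $\sqrt{V_0(t)}\le g\,d(t)$. If there is no such $g$, then $g(K)=\infty$. The task is to find the order of $\inf_Kg(K)$.

### B. Frequency-domain analysis

For an eigenvalue $\lambda$ of $M$, define
$$\zeta=re^{-2\ell s},\quad B=\frac{1-\zeta}{1+\zeta},\quad D_\lambda=sB+\lambda Ke^{-hs},\quad w=\frac{sBe^{hs}}K,\quad S_\lambda=\frac{sB}{D_\lambda}=\frac w{w+\lambda}.$$
Note that $B(s)\in\mathcal D$ on $\mathbb H$. From now on, $\Omega=2\pi/\tau$.

**Lemma 3.** *Let $K$ be admissible, with $g=g(K)<\infty$. There is an $x$ with $1\le x\le Cg$ such that, for all $h,\ell,\lambda$,*
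$$|S_\lambda(s)|\le x\min\{1,|s|\}\quad(s\in\mathbb H),\tag{8}$$
$$|w(i\omega)|>\lambda\quad(|\omega|\ge\Omega).\tag{9}$$

*Proof.* Take $f=0$, $\psi_0=0$ and $\psi_1=e^{i\omega t}\mathbf v$, where $\mathbf v$ is a unit eigenvector for $\lambda$. Treating real and imaginary parts separately gives $V_0\le2g^2$. The transforms of the components along $\mathbf v$ satisfy
$$\hat y=\frac1{(s-i\omega)D_\lambda},\qquad s\hat{\tilde u}+\hat{\tilde u}_\varsigma=\frac{2se^{s(\varsigma-\ell)}}{1+\zeta}\,\hat y .$$
By analytic continuation, these identities hold for $\operatorname{Re}s>0$.

At $s=\sigma+i\omega$, both transforms have norm at most $Cg/\sigma$. Since $\omega$ is arbitrary,
$$|1/D_\lambda|\le Cg,\qquad |s/D_\lambda|\le Cg\sqrt{1+\operatorname{Re}s}\qquad\text{on }\mathbb H.$$
The Phragmén–Lindelöf principle removes the square root, which proves (8). For $h=\tau$, one has $S_\lambda(s)\to1$ as $s\to+\infty$. Thus $x\ge1$.

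For $\omega\ge\Omega$, the factor $e^{ih\omega}$ covers the unit circle as $h$ varies. Since $w\ne-\lambda$ by (8), it follows that $|w(i\omega)|\ne\lambda$. If (9) failed, continuity and symmetry would give $|w(i\omega)|<\lambda$ for all $|\omega|\ge\Omega$. At those frequencies, $\operatorname{Re}S_\lambda<1/2$. The Poisson formula would then give $\limsup_{s\to+\infty}S_\lambda(s)\le1/2$, which is false for $h=\tau$. ∎

For a converse, put $G(\omega)=(1+|\omega|)/|D_\lambda(i\omega)|$.

**Lemma 4.** *Let $x\ge1$, and let $K$ be the Laplace transform of a finite real measure on $[0,\infty)$, with $K(0)>0$. Suppose that $K$ is holomorphic, bounded and zero-free for $\operatorname{Re}s>-c/x$, with $|K'/K|\le C+C/(|s|+1/x)$ there. Suppose also that, for all $h,\ell,\lambda,\omega$ and all unit intervals $I$,*
$$w(i\omega)\notin[-\lambda_M,0),\qquad G(\omega)\le Cx,\qquad\int_IG^2\,d\omega\le Cx.\tag{10}$$
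*Then every initial state in $H^1\times L_2$ gives a unique weak solution, and*
$$\sqrt{V_0(t)}\le C_1e^{-ct/x}\sqrt{V_0(0)}+Cx\,d(t),\tag{11}$$
*where $C_1$ may depend on $K$ and $M$.*

*Proof.* On $\mathbb H$, the function $w$ tends to infinity as $|s|\to\infty$. It vanishes only at $0$, and $w'(0)>0$. Hence $w+\lambda$ has no zero in $\mathbb H$ for small $\lambda>0$. By (10) and the argument principle, this remains true for all $\lambda\in(0,\lambda_M]$.

Next,
$$D_\lambda'=(sB)'+(K'/K-h)(D_\lambda-sB).$$
For $-c/x\le\operatorname{Re}s\le0$ and $\omega=\operatorname{Im}s$, this gives
$$|D_\lambda'(s)|\le Cx|D_\lambda(s)|+C(1+|\omega|)\le Cx\big(|D_\lambda(s)|+|D_\lambda(i\omega)|\big).$$
By Gronwall's inequality, there is a $\sigma\asymp1/x$, with $|r|e^{3\sigma}\le(1+|r|)/2$, such that
$$|D_\lambda(s)|\ge\tfrac12|D_\lambda(i\omega)|\qquad(-\sigma\le\operatorname{Re}s\le0).\tag{12}$$
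In particular, $(1+|s|)/D_\lambda$ is bounded for $\operatorname{Re}s\ge-\sigma$.

Now let $z=(\tilde u_t-\tilde u_\varsigma)(\ell,\cdot)$ be the wave arriving at the controlled end. The departing wave is $2\dot y-z$. Integration along characteristics turns (6) into
$$z(t)=r(2\dot y-z)(t-2\ell)+d_0(t),\qquad\dot y=z+q+\psi_1,\tag{13}$$
with $z=\dot y=0$ for negative times.

The term $d_0$ has two parts. One comes from the initial state, is supported in $[0,2\ell]$, and has $L_2$ norm at most $C\sqrt{V_0(0)}$. The other consists of a multiple of $\psi_0(t-\ell)$ and integrals of $f$ along two characteristics. Its $L_2(t-3,t)$ norm is at most $Cd(t)$, by Cauchy–Schwarz and Fubini.

On successive intervals of length $2\ell$, (13) is a linear Volterra equation for $y$, so it has a unique solution. In each eigendirection,
$$\hat y=\frac{\hat d_1+By(0)}{D_\lambda},\qquad\widehat{\dot y}=\frac{s\hat d_1-\lambda Ke^{-hs}y(0)}{D_\lambda},\qquad\hat d_1=\hat\psi_1+\frac{\hat d_0}{1+\zeta}.\tag{14}$$

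Suppose first that the initial state is zero. Expanding $1/(1+\zeta)$ in a geometric series gives $\|d_1\|_{L_2(t-3,t)}\le Cd(t)$. By causality, $d_1$ may be cut off after time $t$. Apply Lemma 2 on the line $\operatorname{Re}s=-\sigma$, using (10) and (12), and sum over the eigendirections:
$$\|y\|^2_{H^1(t-3,t)}\le Cx\int_0^te^{-2\sigma(t-t')}\|d_1(t')\|_2^2\,dt'\le Cx^2d(t)^2 .$$
By (13) and $|r|<1$, the same bound holds for $\|z\|^2_{L_2(t-3,t)}$. The state at time $t$ is recovered along characteristics from the departing wave and the disturbances on $(t-2\ell,t)$. Thus $V_0(t)\le Cx^2d(t)^2$.

Suppose instead that the disturbances vanish. Then (14) shows that $e^{\sigma t}y$ and $e^{\sigma t}\dot y$ lie in $L_2$, with norms at most $C_1\sqrt{V_0(0)}$. The same follows for $e^{\sigma t}z$. Adding the two responses proves (11). ∎

### C. The PD protocol

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then*
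$$\inf_{k_1,k_2\ge0}g(k_1+k_2s)\asymp1+\kappa\tau,$$
*and $g(k_1+k_2s)=\infty$ whenever $k_2\lambda_M\ge c_*$.*

*Proof.* Suppose that $g<\infty$. Take $\ell=1$, and choose $\omega\in[\Omega,\Omega+\pi]$ with $\zeta=|r|$, so that $B=c_*$. By (9),
$$\lambda_M|k_1+ik_2\omega|<c_*\omega .$$
Hence $k_2\lambda_M<c_*$ and $k_1\lambda_M<3\pi/\tau$. Dividing (8) by $|s|$ and letting $s\to0$ gives $x\ge c_0/(k_1\lambda_m)\ge c\kappa\tau$. Since also $x\ge1$, the lower bound follows.

For the upper bound, let $\eta=(\pi/2-\phi)/2$, $k_2=0$ and $k_1=c_*\eta/(2\tau\lambda_M)$. Then $|\arg w(i\omega)|\le\pi-\eta$ for $0<|\omega|\le\eta/\tau$, while $|w(i\omega)|\ge2\lambda_M$ at higher frequencies. Consequently,
$$|D_\lambda(i\omega)|=k_1|w+\lambda|\ge c(|\omega|+k_1\lambda_m).$$
Lemma 4 applies with $x=1+\kappa\tau$. ∎

**Remark 1.** Theorem 2 of [1] requires $k_2>1/(2\lambda_m)$. For $n\ge2$, testing $M$ on $1_n$, and on $e_i-e_j$ for an edge $(i,j)$, gives $\lambda_m\le1$ and $\lambda_M\ge2$. That tuning therefore has $k_2\lambda_M>1$, and $g=\infty$ for every $\tau>0$. This conclusion uses only the nominal length $\ell=1$. □

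## IV. Optimal Disturbance Attenuation: ISS Analysis

The quantity $\sqrt\kappa\,\tau^{\beta-1/x}$ is nonincreasing in $x$, so every $x\ge X$ satisfies the inequality in (1). Since $\tau^{-1/x}\le e$ for $x\ge\log(1/\tau)$,
$$\max\{1,\sqrt\kappa\,\tau^\beta\}\le X(\kappa,\tau)\le1+\log(1/\tau)+e\sqrt\kappa\,\tau^\beta.\tag{15}$$

### A. A lower bound for all filters

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the graph be the chain with $n$ followers. Every admissible filter satisfies $g(K)\ge cX(\kappa,\tau)$.*

*Proof.* Assume $g(K)<\infty$, and take $x$ from Lemma 3. After multiplying $x$ by a constant, the number $\delta=1/(4x)$ satisfies $\phi+\delta\le\pi/2$. It suffices to prove
$$x\ge cn\,\tau^{\beta-1/(4\pi x)},\tag{16}$$
because a large constant multiple of $x$ then satisfies the inequality in (1).

The exponent in (16) is positive. One may therefore assume $x\le c_1n$, for a constant $c_1$ as small as needed. Put
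$$J=\lceil16x\rceil,\qquad a=\lambda_J\asymp x^2/n^2,\qquad b=\lambda_n .$$
For small $c_1$, one has $J<n$ and $a/b<\min\{1/3,c_*^2\}$. Fix $h=0$ and define
$$\Phi=\frac{w+a}{w+b}.$$
The value $\Phi(1)$ will be bounded above for every $\ell$, and below for some $\ell$.

*Step 1: a region omitted by $w$.* On $\mathbb H$, the function $w$ omits
$$E=\{-te^{i\vartheta}:a\le t\le b,\ |\vartheta|\le\delta\}.$$
Indeed, at such a value choose $j\ge J$ with $\lambda_j\le t\le\lambda_{j+1}$. By (4),
$$|w+\lambda_j|\le t(\delta+8/J)<|w|/x,$$
which contradicts (8).

Thus $\Phi$ omits $(-\infty,0]$. Both $\Phi=1-(1-a/b)T_n$ and $1/\Phi=1+(b/a-1)T_J$ are bounded, since $T_j=1-S_{\lambda_j}$. Hence the principal logarithm of $\Phi$ satisfies the hypotheses of Lemma 1.

*Step 2: $\Phi(1)\le Ca$ for every $\ell$.* By (5) and (8), the holomorphic function $F=\Psi/(1+xs)^2$ satisfies $|F|\le C$ on $\mathbb H$. At $s_0=1/(3x)$, (8) gives $|S_{\lambda_1}|\le1/3$, and hence $|w|\le\lambda_1/2$. Since $\sum_j\lambda_1/\lambda_j\le C$,
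$$|F(s_0)|\ge c,\qquad\Phi(s_0)\le2a.\tag{17}$$

Let $A\ge50$ be a large constant, and put $\rho=Aa$. Once $A$ is fixed, decrease $c_1$ so that $\rho\le1/25$. Suppose that $\Phi(1)>\rho$. Then $\Phi(s_1)=\rho$ for some $s_1\in(s_0,1)$.

Use the disc coordinate $\xi=(s-s_1)/(s+s_1)$. The function $\sqrt{\Phi/\rho}$ has positive real part and equals $1$ at $\xi=0$. For $|\xi|\le1/5$, the Schwarz lemma gives
$$\tfrac49\rho\le|\Phi|\le\tfrac94\rho,\qquad|\arg\Phi|\le4\arctan\tfrac15<\tfrac\pi3 .$$
On this smaller disc, therefore,
$$\operatorname{Re}w=(b-a)\operatorname{Re}\frac\Phi{1-\Phi}-a\ge\frac23\cdot\frac\rho9-\frac\rho A\ge\frac\rho{20}.$$
It follows that $|T_j|\le1$ for all $j$, and that $|T_j|\le1/2$ when $\lambda_j\le\rho/20$. By (4), there are at least $c\sqrt A\,x$ such indices. Hence $|F|\le e^{-c\sqrt A\,x}$ for $|\xi|\le1/5$.

The point $s_0$ has $|\xi|\le1-s_0$. Hadamard's three-circle theorem now gives
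$$|F(s_0)|\le Ce^{-c\sqrt A\,xs_0}=Ce^{-c\sqrt A/3},$$
with constants independent of $A$. For large $A$, this contradicts (17). Therefore
$$\Phi(1)\le Cx^2/n^2.\tag{18}$$

*Step 3: the mean phase.* Let $\langle\cdot\rangle$ denote the average over $\ell\in[1-\epsilon,1+\epsilon]$, and put $\omega_0=\pi/(2\epsilon)$. The claim is
$$\langle\arg\Phi(i\omega)\rangle\le\pi-\phi-\delta+\pi\omega_0/\omega\qquad(\omega>0).\tag{19}$$
This is immediate for $\omega<\omega_0$. For $\omega\ge\omega_0$, write $w=vB$, where $v=i\omega/K(i\omega)$ does not depend on $\ell$. If $v$ is $0$ or $\infty$, the phase vanishes, so assume otherwise.

As $\ell$ varies, $\zeta$ moves uniformly around $|\zeta|=|r|$ and completes at least one turn. By Step 1, the circle $v\,\partial\mathcal D$ misses $E$. The set $E$ is connected, and it cannot lie inside that circle because $b/a>c_*^{-2}$. Hence the whole disc $v\mathcal D$ misses $E$.

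Consequently, $\arg\frac{vB+a}{vB+b}$ is harmonic in $\zeta$ for $|\zeta|\le|r|$. Its mean over a full turn equals its value at $\zeta=0$, namely $\arg\frac{v+a}{v+b}$.

Suppose that this angle exceeds $\pi-\phi-\delta$. The triangle with vertices $v,-a,-b$ is then obtuse at $v$, and its angle at $-a$ is less than $\phi+\delta$. Thus $a\le|v|\le b$ and $|\arg(-v)|<\phi+\delta$. Some $ve^{i\vartheta}$ with $|\vartheta|\le\phi$ then lies in $E$, which is impossible because it belongs to $v\mathcal D$.

The mean over each full turn is therefore at most $\pi-\phi-\delta$. The last, incomplete turn occupies at most a fraction $\omega_0/\omega$ of the interval of lengths, and the phase there is below $\pi$. This proves (19).

*Step 4: conclusion.* For $\omega\ge\Omega$, (9) gives $|w|>b\ge3a$, so $|\Phi(i\omega)|\ge1/3$. Apply (2) to $\log\Phi$ and average over $\ell$. By (3) and (19),
$$\langle\log\Phi(1)\rangle\ge-\Big(2\beta-\frac1{2\pi x}\Big)\operatorname{arsinh}\frac{2\pi}\tau-\pi\omega_0-\log3 .$$
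For some $\ell$, therefore, $\Phi(1)\ge c\,\tau^{2\beta-1/(2\pi x)}$. Together with (18), this gives (16). ∎

### B. A filter attaining the bound

Set
$$x=\max\Big\{X(\kappa,\tau),\frac4{2\beta-1}\Big\},\qquad\mu=2\beta-1-\frac2x,\qquad k=\frac{c_*}{80\,\lambda_M\tau^{1+\mu}},$$
$$\sqrt p=\min\Big\{\frac{2\beta-1}8,\ \frac\pi{4(2+3\tan\phi)}\Big\},$$
and consider the strictly proper filter
$$K(s)=k\,\frac{s+p}{(s+1/x)(s+1)^\mu}\cdot\frac{1+2\tau s}{1+\tau s/10}.\tag{20}$$
These choices give $x\asymp X$, $\beta-\frac12\le\mu<1$ and, by (1), $k\lambda_m\ge c/x^2$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. With the filter (20), the system (6)–(7) satisfies the exponential ISS estimate (11) with $x\asymp X(\kappa,\tau)$. In particular, $g(K)\le CX(\kappa,\tau)$.*

*Proof.* The filter has an integrable impulse response. Its zeros and singularities lie on $(-\infty,-c/x]$, and it satisfies the conditions on $K$ in Lemma 4. It remains to check (10), and by symmetry only $\omega>0$ is needed. Put
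$$N=1+\lambda/w(i\omega),\qquad L=\min\{\omega,1\},\qquad\text{so that}\quad G\asymp\frac1{L|N|}.$$

For $\omega\ge1/\tau$, one has $|K(i\omega)|\le40k\omega^{-\mu}$. Hence $|w|\ge2\lambda_M$ and $G\le C$. Assume henceforth that $\omega\le1/\tau$.

*Step 1: the phase margin.* Write
$$\arg w=\pi-\arctan\frac1{x\omega}+\arg B-\chi_1-\chi_2,$$
$$\chi_1=\arctan\frac\omega p-\mu\arctan\omega,\qquad\chi_2=\arctan2\tau\omega-\arctan\frac{\tau\omega}{10}-h\omega .$$
Concavity and $\arctan2>1.1$ give $0\le\chi_2\le\arctan2$. Also $\chi_1\le\pi/2$. Thus $\arg w\ge-\phi-\arctan2>-\pi+0.4$.

For the upper estimate, note that $\tan|\arg B|=\tan\phi\,|\sin2\ell\omega|$. Hence $|\arg B|\le\min\{\phi,3\omega\tan\phi\}$. If $\omega\le\sqrt p$, concavity gives $\arctan(\omega/p)\ge\pi\omega/(4\sqrt p)$, so $\chi_1-|\arg B|\ge\omega$. If $\omega\ge\sqrt p$, then
$$\chi_1=\phi+\frac\pi x+\mu\arctan\frac1\omega-\arctan\frac p\omega\ge\phi+\frac\pi x+\frac{\mu-2\sqrt p}{1+\omega},$$
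and $\mu-2\sqrt p\ge(2\beta-1)/4$. In both cases,
$$\pi-|\arg w|\ge c\,m(\omega),\qquad m(\omega)=\frac1{1+x\omega}+\frac\omega{1+\omega^2}+\frac1x .$$
This proves the first condition in (10). It also gives
$$|N|\ge c\,m(\omega)\max\{1,\lambda/|w|\}.\tag{21}$$

*Step 2: the height of resonances.* For $\omega\le1/x$, one has $m\ge1/2$ and $|w|\le C\omega/(kx)$. By (21), $G\le C/(kx\lambda)\le Cx$. For $\omega\ge1/x$, one has $Lm\ge1/(2x)$, and again $G\le Cx$. This is the second condition in (10).

*Step 3: the width of resonances.* The interval $(0,1/x)$ contributes at most $Cx$ to $\int G^2$. For the other frequencies, consider
$$\Lambda=\frac{w'}w=\frac1s+\frac1{s+1/x}+\frac\mu{s+1}-\frac1{s+p}+\frac\tau{10+\tau s}-\frac{2\tau}{1+2\tau s}+h+\frac{4\ell\zeta}{1-\zeta^2}.$$
On the imaginary axis, $|\Lambda|\le C/L$ and $|\Lambda'|\le C/L^2$.

For small $\omega$, one has $\operatorname{Re}(s\Lambda)\ge1-C\omega$. For large $\omega\le1/\tau$, the last term has modulus at least $|r|>0$, and the other terms are $O(1/\omega)$. Hence there are constants $0<\omega_1<1<\omega_2$ such that $|\Lambda|\ge c/L$ outside $[\omega_1,\omega_2]$. On $[\omega_1,\omega_2]$, (21) gives $G\le C$.

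Divide the remaining part of $[1/x,1/\tau]$ into consecutive pieces of length $c_2L$, where $c_2$ is a small constant and $L$ is evaluated at the left endpoint. End pieces may be shorter. Call a piece *resonant* if $\min|N|<1/2$ on it. On the other pieces $G\le C/L$, so together they contribute at most $Cx$ over any unit interval.

On a resonant piece, let $\omega_*$ minimize $|N|$. Since $dN/d\omega=-i(N-1)\Lambda$, this derivative has modulus at least $c/L$ at $\omega_*$. The second derivative is at most $C/L^2$ on the piece. For small $c_2$, therefore,
$$2|N(\omega)|\ge|N(\omega)-N(\omega_*)|\ge c|\omega-\omega_*|/L .$$
Combined with Step 2, this gives $G\le C/(1/x+|\omega-\omega_*|)$. Each resonant piece thus contributes at most $Cx$.

Finally, a unit interval meets at most $C$ resonant pieces. Above frequency $1$, this follows from their lengths. On $[1/x,1]$, one has $|w|\asymp\omega^2/k$, while resonance requires $|w(i\omega_*)|\asymp\lambda$. All resonant pieces there lie at frequencies $\asymp\sqrt{k\lambda}$, so their number is bounded.

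The third condition in (10) follows, and Lemma 4 applies. ∎

**Remark 2.** The length tolerance cannot be dropped from Theorem 2. Suppose that $\ell=1$ is known exactly. Form (20) with $\beta=1$ and $\phi=0$, also in (1), and multiply it by $B(s)$. This cancels $B$ from $w$. The first two steps of the last proof give $G\le Cx$, so Lemma 4 applies with $x^2$ in place of $x$. On chains, the gain then stays bounded for $\tau=n^{-\alpha}$ with any $\alpha>1$. Every fixed positive tolerance makes this impossible for $\alpha\le1/\beta$. □

## V. Application to the Chain Topology

Let $\tau=n^{-\alpha}$ with $\alpha\ge0$ fixed. Under Assumptions 1 and 2, Theorems 1–3 give the following orders for the least ISS gain on the chain as $n\to\infty$. The constants may also depend on $\alpha$.

| Range of $\alpha$ | Best PD protocol | Best admissible filter |
|---|---|---|
| $0\le\alpha<1/\beta$ | $n^{2-\alpha}$ | $n^{1-\alpha\beta}$ |
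| $\alpha=1/\beta$ | $n^{2-\alpha}$ | $\log n/\log\log n$ |
| $1/\beta<\alpha<2$ | $n^{2-\alpha}$ | $1$ |
| $\alpha\ge2$ | $1$ | $1$ |

In the last column, the first row follows from (15). At $\alpha=1/\beta$, definition (1) gives $X\log X\asymp\log n$. For $\alpha>1/\beta$, a sufficiently large constant satisfies the inequality in (1).

The simulations in [1] use the chain with $n=3$, $c_0=2.5$ and $k_2=10$. There $k_2\lambda_M\approx32.5$, whereas Theorem 1 requires $k_2\lambda_M<0.4$. For the same $c_0$, one has $\beta\approx0.742$. A PD protocol keeps the ISS gain bounded on growing chains only if $\tau=O(n^{-2})$. The filter (20) does so for $\tau=n^{-\alpha}$ whenever $\alpha>1/\beta\approx1.347$, and no admissible filter does so for $\alpha\le1/\beta$.

## VI. Conclusion

The least ISS gain of a chain of wave agents has been determined up to constants, for a common linear time-invariant filter under an uncertain common delay and length. For delays of order one, replacing the PD protocol reduces the gain from order $n^2$ to order $n$. For short delays, the attainable gain is governed by the reflection at the uncontrolled end, through the exponent $\beta$. Agent-dependent filters, nonlinear or time-varying protocols, and delays acting only on neighbors' data are not covered by these results.
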